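\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\title{\bf A characterization of the instrumental variables\\ that behave like normal ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines which i.i.d.\ instruments obey the limit theory of normal instruments when their number $K_n$ is proportional to the sample size $n$. No moment or structural condition is imposed. We prove that three properties are equivalent. The first is that the leverages are asymptotically equal. The second is that, after a linear map and a negligible truncation, the instrument vector is isotropic, has nearly constant length, and is nearly orthogonal to all other sample points. The third is that every procedure built from projections and Lipschitz transformations of i.i.d.\ errors has the same limit as under normal instruments. The dispersion of the leverages is therefore a diagnostic for normal-design formulas, valid uniformly over all instrument distributions. We also show that the Marchenko--Pastur law holds for isotropic rows if and only if one condition on the length of a row and one on the inner product of two rows are met.
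\end{abstract}

\section{Introduction}

Inference with many instrumental variables (IV) depends on the leverages $P_{ii}$, the diagonal entries of the projection onto the instruments. If they are asymptotically equal, the design is called \emph{balanced}. The variance formula of Bekker (1994) then survives non-normal errors (van Hasselt, 2010; Koles\'ar, 2018), and specification tests need only simple corrections (Anatolyev and Gospodinov, 2011; Huang, Wang and Yao, 2023b). The test of instrument strength of Huang, Wang and Yao (2023a, hereafter HWY) rests on the same property. Their Lemma 3 takes it to hold for all i.i.d.\ instruments, but randomly assigned group dummies violate it. This raises the question of which instruments have it, and what else it implies.

A second literature derives exact limits for normal designs. Examples are the law of Marchenko and Pastur (1967) and the theory of robust regression (El Karoui et al., 2013; Donoho and Montanari, 2016). Actual instruments are often discrete and interacted, so one needs to know when these limits apply.

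The available conditions are mostly sufficient ones. Anatolyev and Yaskov (2017) obtain balance from concentration of quadratic forms in the instrument vector, and analyse several designs individually. Concentration of all bounded quadratic forms also gives the Marchenko--Pastur law (Bai and Zhou, 2008; Pajor and Pastur, 2009), but is not necessary for it. Yaskov (2016) gives a necessary and sufficient condition, which involves the resolvent of the whole sample. Nonlinear estimators have been treated under independent coordinates (El Karoui, 2018; Han and Shen, 2023) or asymptotically normal projections (Montanari and Saeed, 2022). Iterative algorithms have been treated for matrices with entries of order $n^{-1/2+\epsilon}$ (Dudeja, Lu and Sen, 2023; Wang, Zhong and Fan, 2024; see also Gorini et al., 2026).

We give an explicit necessary and sufficient condition for both literatures. Theorem 1 characterizes the Marchenko--Pastur law through the distribution of just two rows. Theorem 2 shows, without moment assumptions, that the same condition characterizes balance. Thus balance at one ratio $K_n/n$ implies balance at every ratio, and forces the off-diagonal entries of the projection to be small. Theorem 3 shows that balance is equivalent to the validity of normal-design limits for a large class of nonlinear procedures.

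Several tools are borrowed. The leave-one-out identities are classical, and the concavity step in the proof of Theorem 1 is due to Yaskov (2016). Our procedures resemble the programs of Yang (2020). The removal of linear terms in Lemma 5 follows Ma and Ping (2017) and Dudeja, Lu and Sen (2023), and its normal approximation follows Chatterjee (2009) and Nourdin and Peccati (2009). The main new steps are a self-improving bound on resolvent entries (Lemma 1), the recovery of the geometry from the leverages (Lemmas 2 and 3), and a form of asymptotic freeness that needs no rate of decay of the entries (Lemma 4; compare Anderson and Farrell, 2014).

Section 2 sets out the model. Section 3 states the results, Section 4 applies them to common designs, and Section 5 concludes. The proofs are in the Appendix.

\textbf{Notations.} For a matrix $A$, $\|A\|$ is the operator norm, $\|A\|_*$ the trace norm, $A^+$ the pseudoinverse, and $|A|_r^r=\sum_{ij}|A_{ij}|^r$. The Hadamard product is $\circ$. For a vector $w$, $|w|$ is its length and $\bar w$ the mean of its entries; $\one$ is the vector of ones. The quadratic Wasserstein distance is $d_2$. The space $C[0,\infty]$ consists of the continuous functions on $[0,\infty)$ with a finite limit at infinity. A function is \emph{smooth} if it is $C^2$ with bounded first and second derivatives. Constants $C$ do not depend on $n$. We write $K=K_n$.

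\section{Model and assumptions}

The model is
\[
y=Y\beta+u,\qquad Y=Z\Pi+V,
\]
where $Y$ is $n\times p$ and $Z$ is $n\times K$ with rows $z_i'$. Let $P$ be the orthogonal projection onto the column space of $Z$.

\begin{assumption}
$K/n\to\alpha\in(0,1)$, and the $z_i$ are i.i.d.\ with an arbitrary law $\mu_n$ on $\R^K$.
\end{assumption}

\begin{assumption}
The rows of $(u,V)$ are independent of $Z$ and i.i.d.\ from a fixed law with mean zero and finite second moments.
\end{assumption}

We use three notions.
\begin{itemize}
\item[(a)] The instruments are \emph{balanced} if $\Delta_n=n^{-1}\sum_i(P_{ii}-K/n)^2\pto0$. Equivalently, $P_{11}\pto\alpha$.
\item[(b)] Random $n\times n$ matrices $M$ with $\|M\|\le C$ are \emph{diffuse} if $\E|M|_4^4=o(n)$.
\item[(c)] Random vectors $x\in\R^K$ are \emph{isotropic} if $\E xx'=I$. They are \emph{regular} if, in addition, two independent copies satisfy
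\begin{gather}
|x_1|^2/K\pto1, \tag{S}\\
K\Pr(|x_1'x_2|>\varepsilon K)\to0\quad\text{for every }\varepsilon>0. \tag{N}
\end{gather}
\end{itemize}
Condition (S) places the vector in a thin shell. Condition (N) says that a typical observation has no neighbour in the sample at a non-vanishing cosine.

A standard calculation shows how balance enters the test of HWY. Let $p=1$, write $v=V$, and put $e=u-(\sigma_{vu}/\sigma_v^2)v$. Suppose that the errors have four moments, $Z$ has full rank, $|Z\Pi|^2=o_p(\sqrt n)$ and $\Delta_n\pto\Delta$. Then
\[
\sqrt n(\hat\beta^{2SLS}-\hat\beta^{OLS})=\frac{v'(P-\alpha I)e}{\alpha\sigma_v^2\sqrt n}+o_p(1),
\]
and the variance of the leading term tends to
\[
\frac{1-\alpha}{\alpha}\frac{\sigma_e^2}{\sigma_v^2}+\Delta\,\frac{\Cov(v_1^2,e_1^2)}{\alpha^2\sigma_v^4}.
\]
The first term is the variance in Corollary 1 of HWY. It is correct for all error laws exactly when $\Delta=0$.

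\section{The characterization}

\subsection{Isotropic instruments}

Let $X$ have i.i.d.\ isotropic rows, and put $G=XX'/n$. For standard normal rows, the eigenvalue distribution of $G$ converges to the Marchenko--Pastur law $\nu_\alpha$. This law has compact support, mean $\alpha$, and mass $(1-\alpha)_+$ at zero.

\begin{theorem}
Let $x$ be isotropic and $K/n\to\alpha\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(a)] The eigenvalue distribution of $G$ converges weakly to $\nu_\alpha$ in probability.
\item[(b)] The vector $x$ is regular.
\item[(c)] For every $f\in C[0,\infty]$, the matrix $f(G)-(\int f\,d\nu_\alpha)I$ is diffuse.
\end{itemize}
If $\alpha<1$ and $Z=X$, they imply that $P-\alpha I$ is diffuse, and they are equivalent to:
\begin{itemize}
\item[(d)] The instruments are balanced and $|x|^2/K$ is uniformly integrable.
\end{itemize}
\end{theorem}

\subsection{Arbitrary instruments}

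The projection $P$ is invariant under invertible linear maps of the instruments, and balance is unaffected by $o(n)$ outlying rows. These turn out to be the only freedoms.

\begin{theorem}
Under Assumption 1, the following are equivalent.
\begin{itemize}
\item[(a)] The instruments are balanced.
\item[(b)] There are sets $\mathcal E_n$ with $\mu_n(\mathcal E_n)\to1$ and $K'\times K$ matrices $A_n$ with $K'/K\to1$ such that $A_nz\,1\{z\in\mathcal E_n\}$ is regular.
\item[(c)] Whenever $K/N_n\to\alpha'\in(0,1)$, the projection $P^{(N_n)}$ formed from $N_n$ draws from $\mu_n$ is such that $P^{(N_n)}-\alpha'I$ is diffuse.
\end{itemize}
\end{theorem}

By (c), balance passes to subsamples whose size exceeds $K$ by a fixed proportion, such as those used by HWY. It also passes to samples any fixed number of times larger.

\begin{remark}
Random sampling is essential. A fixed design of dummies for groups of size two has $P_{ii}=1/2$, yet $P-I/2$ is not diffuse. Under random sampling the number of neighbours of an observation fluctuates, and the proof shows that this fluctuation must appear in its leverage.
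\end{remark}

\subsection{Limits of nonlinear procedures}

A \emph{procedure} starts from an $n\times d$ input matrix and appends finitely many columns. Each new column is one of the following:
\begin{itemize}
\item[(i)] a Lipschitz function of the current columns, applied row by row;
\item[(ii)] $\bar w\one$, for a current column $w$;
\item[(iii)] $P(w-\bar w\one)$, for a current column $w$.
\end{itemize}
The list of operations does not depend on $n$. If the instruments include a constant, (ii) and (iii) together produce $Pw$. Let $\hat Q_n$ be the empirical law of the rows of the final matrix.

\begin{theorem}
Let Assumption 1 hold. Let the input rows be independent of $Z$ and i.i.d.\ from a fixed law with finite second moments.
\begin{itemize}
\item[(a)] If the instruments are balanced, every procedure satisfies $d_2(\hat Q_n,Q)\pto0$. The law $Q$ depends only on $\alpha$, the operations and the input law, so it is the limit under normal instruments. Conversely, if this conclusion holds for the single operation (iii) with standard normal input, the instruments are balanced.
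\item[(b)] Suppose that the instruments are balanced and include a constant, the input is standard normal, and the functions in (i) are smooth. Then every column $w$ satisfies $\sqrt n(\bar w-\E[\bar w\mid Z])\stackrel{d}{\rightarrow}N(0,\sigma^2)$, where $\sigma^2\ge0$ depends only on $\alpha$ and the operations.
\item[(c)] Suppose that $\Sigma=\E zz'$ is nonsingular and $x=\Sigma^{-1/2}z$ is regular. Let $\Pi=\sqrt{\kappa_0}\,\Sigma^{-1/2}\vartheta$, where $\vartheta$ is uniform on the unit sphere and independent of everything else. Then the convergence in (a) still holds if $Z\Pi$ is added to the input and (iii) may also use $f(G)$, $f\in C[0,\infty]$, in place of $P$. The limit then also depends on $\kappa_0$.
\end{itemize}
\end{theorem}

The theorem covers both hypotheses of HWY. Under their null of weak instruments, $|Z\Pi|_2^2=o_p(n)$, so $(y,Y)$ is within $o_p(\sqrt n)$ of the i.i.d.\ matrix $(V\beta+u,V)$. All operations are Lipschitz, so part (a) applies to procedures run on the observed data. Under their alternative of strong instruments with $p=1$, part (c) applies for all but a vanishing fraction of first-stage directions. Equivariant estimators need no restriction on $\Pi$.

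\begin{corollary}
Let Assumptions 1 and 2 hold with $p=1$ and balanced instruments. Let $\hat\Pi$ minimize $\sum_i\rho(Y_i-z_i'\pi)$, where $0<c_1\le\rho''\le c_2$. Suppose either that the instruments include a constant, or that $\rho$ is even and $v_1$ is symmetric. Then, for every $\Pi$, the empirical law of $(v_i,Y_i-z_i'\hat\Pi)$ converges in $d_2$, in probability. Its limit is the one for normal instruments, with a constant included in the first case.
\end{corollary}

In the symmetric case this is the limit studied by El Karoui et al.\ (2013) and Donoho and Montanari (2016). It therefore holds for every balanced i.i.d.\ design.

\subsection{Diagnostic procedure}

Balance can be checked by computing $\Delta_n$. A small value certifies the normal-design limit, whatever the law of the instruments.

\begin{corollary}
For every $\mu_n$ and $t>0$, $\Pr(|\Delta_n-\E\Delta_n|>t)\le2e^{-nt^2/8}$. Let $K/n\to\alpha\in(0,1)$, and fix a procedure and an input law as in Theorem 3(a). For every $\varepsilon>0$ there is a $\delta>0$ such that
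\[
\limsup_{n\to\infty}\ \sup_{\mu_n}\ \Pr\big(\Delta_n\le\delta,\ d_2(\hat Q_n,Q)>\varepsilon\big)\le\varepsilon,
\]
where the supremum is over all laws on $\R^K$.
\end{corollary}

\section{Illustrations: Dummies, series and interactions}

\begin{corollary}
Let Assumption 1 hold with isotropic instruments $x$.
\begin{itemize}
\item[(a)] If $(\theta'x)^2$ is uniformly integrable over $n$ and unit vectors $\theta$, then balance is equivalent to (S).
\item[(b)] If $|x|^2=K$, then balance is equivalent to $\E(x_1'x_2)^4=o(K^3)$.
\end{itemize}
\end{corollary}

\emph{Instruments interacted with groups.} Interact $m$ independent random signs with $K/m$ equally likely group dummies, in the spirit of Angrist and Krueger (1991). After scaling, $\E(x_1'x_2)^4=K^3(3m-2)/m^2$. The design is balanced if and only if $m\to\infty$, however slowly.

\emph{Series.} Take the trigonometric polynomials of degree at most $(K-1)/2$ in one uniform variable. Then $x_1'x_2$ is the Dirichlet kernel, which exceeds $K/2$ with probability of order $1/K$. The design is never balanced.

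\emph{Arbitrary interactions.} Let $b_1,b_2,\dots$ be independent random signs. Use the instruments $\prod_{j\in s}b_j$, where $s$ ranges over any family $\mathcal S$ of $K$ finite sets. Expanding the fourth moment shows that the design is balanced if and only if
\[
\#\{(s_1,s_2,s_3,s_4)\in\mathcal S^4:\ s_1\triangle s_2=s_3\triangle s_4\}=o(K^3).
\]
The same criterion decides the Marchenko--Pastur law. For comparison, the sufficient condition of Xia and Xiong (2014) for binary codes permits only the $O(K^2)$ trivial solutions.

\section{Conclusion}

For i.i.d.\ instruments, balance is equivalent to a geometric condition on pairs of observations and to the validity of normal-design limits for Lipschitz procedures. It can be checked from the leverages alone.

The results have three limits. They require errors independent of the instruments. Theorem 3(c) does not cover every first-stage direction: with interacted instruments, the square of the first-stage index can itself be an instrument. Finally, the centring in Theorem 3(b) is not claimed to match its normal counterpart to order $n^{-1/2}$.

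\appendix
\section{Proofs of main results}

We repeatedly use
\begin{equation}\label{norms}
|A|_4^4\le\|A\|^2|A|_2^2\le\|A\|^4\operatorname{rank}A.
\end{equation}
Hence bounded matrices of rank $o_p(n)$ are diffuse. Sums of diffuse matrices are diffuse, and so are their products with bounded diagonal matrices. If $A-cI$ is diffuse, then $n^{-1}\sum_i(A_{ii}-c)^2\pto0$.

If two designs differ in $k$ rows, their column spaces become equal after adding the $k$ corresponding coordinate vectors. Therefore
\begin{equation}\label{rows}
P-\tilde P\text{ is a difference of two projections of rank at most }k.
\end{equation}
All arguments apply along any sequence of pairs $(K,n)$ with the stated limiting ratio.

\subsection{Proof of Theorem 1}

We first prove one lemma for each direction.

\begin{lemma}
Let $x$ be regular. There is a $t_0=t_0(\alpha)>0$ such that, for $0<t\le t_0$, the matrix $(I+tG)^{-1}-h(t)I$ is diffuse, where $h(t)$ depends only on $t$ and $\alpha$.
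\end{lemma}

\begin{proof}
Since $\E|x|^2=K$, (S) holds in $L^1$. Put $a_i=n^{-1/2}x_i1\{|x_i|^2\le2K\}$. The truncation changes $(I+tG)^{-1}$ by rank $o_p(n)$, so we may take $G=(a_i'a_j)$. For large $n$, $|a_i|^2\le b:=3\alpha$. The matrix $T=n\E a_1a_1'$ satisfies $T\preceq I$ and $\tr(I-T)=o(n)$.

Let $R=(I+t\sum_ia_ia_i')^{-1}$, $B=\E R$ and $m=\tr B/K\in[0,1]$. Subscripts on $R$ indicate deleted rows. Let $a,\tilde a$ be two further copies of $a_1$. For a random matrix $A$ independent of them, define the seminorm $N(A)=\{n\E(a'A\tilde a)^4\}^{1/4}$. If $\|A\|\le1$, then
\begin{equation}\label{semi}
N(A)^4\le b^2\E|A|_2^2/n,\qquad \E(a'Aa)^2\le b\,\E|A|_2^2/n.
\end{equation}
Consider the three bounded quantities
\[
D=N(R)^4,\qquad F=|B-mI|_2^2/n,\qquad H=\E(a'Ra-\alpha m)^2.
\]
By \eqref{semi}, deleting one or two rows from $R$ changes each by $o(1)$. The Sherman--Morrison formula gives
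\begin{equation}\label{sm}
|a'(R-R_j)\tilde a|\le t\,|a'R_ja_j|\,|a_j'R_j\tilde a|.
\end{equation}

\emph{Step 1.} Apply the Efron--Stein inequality given $a$, using \eqref{sm} with $\tilde a=a$. It bounds $\E\operatorname{Var}(a'Ra\mid a)$ by $t^2D+o(1)$. Also, $a'Ba-\alpha m=a'(B-mI)a+m(|a|^2-\alpha)$. By (S) and \eqref{semi},
\begin{equation}\label{one}
H\le t^2D+bF+o(1).
\end{equation}

\emph{Step 2.} Put $w=(1+ta_1'R_1a_1)^{-1}$ and $w_0=(1+t\alpha m)^{-1}$. Taking expectations in $I=R+t\sum_iRa_ia_i'$ gives
\begin{equation}\label{ident}
I-B=tn\E[wR_1a_1a_1']=tw_0(\E R_1)T+tn\E[(w-w_0)R_1a_1a_1'].
\end{equation}
Here $|(\E R_1)T-B|_2^2=o(n)$. Since $T\preceq I$, any random vector $\xi$ satisfies $|n\E\xi a_1'|_2^2\le n\E|\xi|^2$. Take $\xi=(w-w_0)R_1a_1$, for which $\E|\xi|^2\le bt^2H+o(1)$. As $mI$ is the multiple of $I$ closest to $B$,
\begin{equation}\label{two}
F\le n^{-1}|B-(1+tw_0)^{-1}I|_2^2\le bt^4H+o(1).
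\end{equation}

\emph{Step 3.} Let $\delta=a'(R-R_1)\tilde a$, and let $\E_1$ integrate over $a_1$ only. Rosenthal's inequality for martingale differences (Hall and Heyde, 1980, Theorem 2.12) states that
\[
\E\Big(\sum_jd_j\Big)^4\le C\,\E\Big(\sum_j\E[d_j^2\mid\mathcal F_{j-1}]\Big)^2+C\sum_j\E d_j^4.
\]
Apply it to $a'(R-B)\tilde a$ with $\mathcal F_j=\sigma(a,\tilde a,a_1,\dots,a_j)$. Its $j$th difference is also that of $a'(R-R_j)\tilde a$. The Jensen and Minkowski inequalities therefore give
\[
N(R-B)^4\le Cn^3\E(\E_1\delta^2)^2+Cn^2\E\delta^4.
\]
Given $R_1$, consider the symmetric kernel $k(a,\tilde a)=(a'R_1\tilde a)^2$. It is bounded by $b^2$, and its integral over either argument is at most $b/n$. It thus defines an operator of norm at most $b/n$ on $L^2$ of the law of $a$. Its expected squared Hilbert--Schmidt norm is $(D+o(1))/n$. By \eqref{sm}, $\delta^2\le t^2k(a,a_1)k(a_1,\tilde a)$, so $\E_1\delta^2$ is at most $t^2$ times the kernel of the squared operator. Hence
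\[
\E(\E_1\delta^2)^2\le t^4\frac{b^2}{n^2}\frac{D+o(1)}n,\qquad
\E\delta^4\le t^4\frac{b^3}{n}\frac{D+o(1)}n.
\]
Next, $N(I)^4\le\varepsilon^2K/n+b^4n\Pr(|a'\tilde a|>\varepsilon)$ for every $\varepsilon$, so $N(I)\to0$ by (N). Writing $R=mI+(B-mI)+(R-B)$ and using \eqref{semi}, we obtain
\begin{equation}\label{three}
D\le C(F+t^4D)+o(1),
\end{equation}
with $C$ depending only on $\alpha$.

\emph{Step 4.} For small $t$, \eqref{one}, \eqref{two} and \eqref{three} force $D,F,H\to0$. The trace of \eqref{ident} then gives $m+tm/(1+t\alpha m)\to1$. The left side is strictly increasing in $m$, so $m$ and $w_0$ have limits depending only on $t$ and $\alpha$. The $(1,1)$ entry of $(I+tG)^{-1}$ is $w$, which converges to $h(t)=\lim w_0$. The $(1,2)$ entry is $-ta_1'Ra_2$, whose modulus is at most $t|a_1'R_{12}a_2|$. The expected fourth powers of the off-diagonal entries thus sum to at most $nt^4(D+o(1))=o(n)$.
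\end{proof}

For the converse we reset the notation. For $\eta>0$, put
\[
a_i=x_i/\sqrt n,\qquad R=\Big(\eta I+\sum_{i\ge2}a_ia_i'\Big)^{-1},\qquad B=\E R,\qquad q=a_1'Ra_1.
\]
Then $\E q=\tr B/n$, $q\le|a_1|^2/\eta$, and $q/(1+q)=[G(G+\eta I)^{-1}]_{11}$. Restoring row 1 changes $\eta R$ by at most one in trace norm. As in \eqref{ident}, $I$ is therefore within trace norm one of $\eta B+n\E[Ra_1a_1'/(1+q)]$. For any constant $w$, with $\delta=(1+q)^{-1}-w$, it follows that
\begin{gather}
K/n=\eta\,\E q+\E[q/(1+q)]+O(1/n),\label{trace}\\
n^{-1}\|I-(\eta+w)B\|_*\le\E\big[|\delta|\,|Ra_1|\,|a_1|\big]+1/n.\label{nuc}
\end{gather}

\begin{lemma}
Let $x$ be isotropic with $|x|^2/K$ uniformly integrable. For constants $\gamma,c>0$, put $\zeta=\E|q-\gamma|+\|I-cB\|_*/n$. If $\inf_{\eta>0}\limsup_n\zeta=0$, then $x$ is regular.
\end{lemma}

\begin{proof}
Since $a_1'Ba_1=\E[q\mid a_1]$, we have $\E\big||a_1|^2-c\gamma\big|\le\zeta$. Thus $c\gamma=\alpha$ and (S) holds.

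Fix $\varepsilon,L>0$ and an $\eta$ with $\limsup\zeta<1$. Constants below do not depend on $\eta$. Let $\chi_j$ be the indicator of $\{|a_1'a_j|>\varepsilon,\ |a_1|^2\le L,\ |a_j|^2\le L\}$, and write $\chi=\chi_2$. By isotropy and Chebyshev's inequality,
\begin{equation}\label{cheb}
n\E[\chi\mid a_1]\le L/\varepsilon^2,\qquad n\E[\chi\mid a_2]\le L/\varepsilon^2.
\end{equation}
Let $R_2$ be $R$ with row 2 also deleted, and put $q_{ij}=a_i'R_2a_j$ for $i,j\le2$. The Sherman--Morrison formula gives
\begin{equation}\label{pair}
q_{12}^2=(1+q_{22})(q_{11}-q).
\end{equation}
Also $\|\E R_2-B\|_*\le1/\eta$, so $\E(q_{11}-q)\to0$. The variable $q_{11}$ does not involve $a_2$, and $q_{22}$ does not involve $a_1$. Hence \eqref{cheb} yields
\[
n\E[\chi|q_{ii}-\gamma|]\le C\zeta+o(1),\qquad i=1,2.
\]
The variable $q$ does involve $a_2$, but it is symmetric in $a_2,\dots,a_n$. Given $a_1$, the sum $\sum_{j\ge2}\chi_j$ is binomial with bounded mean, so its second moment is bounded. By the Cauchy--Schwarz inequality,
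\[
(n-1)\E[\chi(\gamma-q)_+]=\E\Big[(\gamma-q)_+\sum_{j\ge2}\chi_j\Big]\le C\zeta^{1/2}.
\]
Thus $n\E[\chi(q_{11}-q)]\le C\zeta^{1/2}+o(1)$. By \eqref{pair} and Cauchy--Schwarz again, $n\E[\chi|q_{12}|]\le C\zeta^{1/4}+o(1)$.

Put $A=I-c\,\E R_2$ and $\hat A=(A^2)^{1/2}$. Then
\[
a_1'a_2=c\,\E[q_{12}\mid a_1,a_2]+a_1'Aa_2,\qquad 2|a_1'Aa_2|\le a_1'\hat Aa_1+a_2'\hat Aa_2.
\]
Since $\E a_1'\hat Aa_1\le\zeta+o(1)$, \eqref{cheb} gives
\[
\varepsilon n\E\chi\le n\E[\chi|a_1'a_2|]\le C\zeta^{1/4}+o(1).
\]
The left side does not depend on $\eta$, so $n\E\chi\to0$. Finally,
\begin{equation}\label{long}
n\Pr(|a_1'a_2|>\varepsilon,\ |a_1|^2>L)\le\varepsilon^{-2}\E[|a_1|^2;|a_1|^2>L],
\end{equation}
which is uniformly small for large $L$. This proves (N).
\end{proof}

\begin{proof}[Proof of Theorem 1]
\emph{(b) implies (c), (a) and (d).} Standard normal vectors are regular, so $h(t)=\int(1+t\lambda)^{-1}d\nu_\alpha$ in Lemma 1. The constants and the functions $(1+t\lambda)^{-1}$, $0<t\le t_0$, span a dense subspace of $C[0,\infty]$. Indeed, a signed measure annihilating them has a Stieltjes transform that vanishes on an interval, and total mass zero. Now (c) follows from \eqref{norms}, and (c) gives (a) on taking traces.

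Let $\alpha<1$ and $H_\eta=G(G+\eta I)^{-1}$. Then $0\preceq P-H_\eta\preceq I$, so
\[
\limsup_n n^{-1}\E|P-H_\eta|_2^2\le\alpha-\int\frac{\lambda}{\lambda+\eta}\,d\nu_\alpha.
\]
The right side vanishes as $\eta\to0$. By (c) and \eqref{norms}, $P-\alpha I$ is diffuse. As (S) holds in $L^1$, (d) follows.

\emph{(a) implies (b).} Suppose that $|x|^2/K$ is not uniformly integrable. Along a subsequence there are $L_n\to\infty$ and $c_0>0$ with $\E[|x|^2;|x|^2>L_nK]\ge c_0K$. Setting such rows to zero changes $G$ by rank $o_p(n)$, so the limit $\nu_\alpha$ is unchanged. But it lowers the expected mean eigenvalue to at most $(1-c_0)K/n$. This contradicts Fatou's lemma.

Now take $\eta=1$. For normal rows, $q$ converges in $L^1$ to a constant $\gamma>0$. By (a) and \eqref{trace}, $\E[q/(1+q)]$ and $\E q$ have the same limits as for normal rows, namely $\gamma/(1+\gamma)$ and $\gamma$. Take expectations in
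\[
\frac{\gamma}{1+\gamma}+\frac{q-\gamma}{(1+\gamma)^2}-\frac q{1+q}=\frac{(q-\gamma)^2}{(1+\gamma)^2(1+q)}.
\]
We get $q\pto\gamma$, and uniform integrability gives convergence in $L^1$. With $w=(1+\gamma)^{-1}$, the right side of \eqref{nuc} tends to zero. Lemma 2 applies with $c=1+w$.

\emph{(d) implies (b).} Take $\gamma=\alpha/(1-\alpha)$ and $c=w=1-\alpha$, so that $\delta=\alpha-q/(1+q)$. Fix $\eta$. Since $q/(1+q)\le P_{11}$, balance gives $\E\delta_-\to0$. With uniform integrability it also gives $\E(q-\gamma)_+\to0$. By \eqref{trace}, $\E\delta=\eta\E q+o(1)$, and so
\[
\E|\delta|\le\gamma\eta+o(1),\qquad \E[|\delta|q]\le\gamma^2\eta+o(1).
\]
As $(\gamma-q)_+\le(1+\gamma)^2\delta_+$, we get $\E|q-\gamma|\le C\eta+o(1)$. Next use $|Ra_1|^2\le q/\eta$ and the Cauchy--Schwarz inequality in \eqref{nuc}:
\[
n^{-1}\|I-cB\|_*\le\gamma\eta+\gamma\big(\E[|\delta|\,|a_1|^2]\big)^{1/2}+o(1).
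\]
Here $|\delta|\le1$ and $|a_1|^2$ is uniformly integrable. The bound therefore vanishes as $n\to\infty$ and then $\eta\to0$, and Lemma 2 applies.
\end{proof}

\subsection{Proof of Theorem 2}

The next lemma constructs a covariance matrix when no moments are assumed.

\begin{lemma}
Let the instruments be balanced. There are bounded sets $\mathcal E_n$ with $\mu_n(\mathcal E_n)\to1$ such that $\tilde z'T^+\tilde z$ is uniformly integrable, where $\tilde z=z1\{z\in\mathcal E_n\}$ and $T=n\E\tilde z\tilde z'$.
\end{lemma}

\begin{proof}
Let $\gamma=\alpha/(1-\alpha)$ and $\mathcal E(S)=\{z\in\operatorname{range}S:z'S^+z\le2\gamma\}$. With $S=\sum_{i\ge2}z_iz_i'$, the leverage $P_{11}$ equals $z_1'S^+z_1/(1+z_1'S^+z_1)$ if $z_1\in\operatorname{range}S$, and equals one otherwise. Hence $\Pr(z_1\in\mathcal E(S))\to1$.

Take two independent samples of size $n-1$, with sums of outer products $S_0$ and $S_1$. Call a row of sample $j$ exceptional if it lies outside $\mathcal E(S_{1-j})$. Let $r$ count the exceptional rows, so that $\E r=o(n)$. Let $\tilde S_j$ be $S_j$ without them. Fix a realization of sample 0 for which the conditional mean of $r$ is at most $\E r$, and put $\mathcal E_n=\mathcal E(S_0)$. Then $\mu_n(\mathcal E_n)\to1$. After an invertible linear change of coordinates, $S_0$ is an orthogonal projection and $|\tilde z|^2\le2\gamma$.

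Fix $L>0$. Let $U\subset\operatorname{range}S_0$ be spanned by the eigenvectors of $T$ with eigenvalues in $(0,L^{-2}]$. We have $\operatorname{range}\tilde S_0\subset\operatorname{range}S_1$ and $\tr(S_1^+\tilde S_0)\le2\gamma n$. So $\theta'\tilde S_0\theta\le L\theta'S_1\theta$ on a subspace of codimension at most $2\gamma n/L$. If such a $\theta$ also lies in $U$ and is orthogonal to the exceptional rows, then
\[
|\theta|^2=\theta'S_0\theta=\theta'\tilde S_0\theta\le L\,\theta'\tilde S_1\theta.
\]
Writing $P_U$ for the projection onto $U$, we obtain
\[
\dim U-r-2\gamma n/L\le L\tr(P_U\tilde S_1).
\]
Take expectations over sample 1. Since $\E\tilde S_1\preceq T$, this gives $\dim U\le(K+2\gamma n)/L+o(n)$. Finally, $\tilde z'T^+\tilde z\le2\gamma L^2+\tilde z'T^+P_U\tilde z$, and the last term has mean $\dim U/n$. As $L$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem 2]
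Assume (a). By \eqref{rows}, the instruments $\tilde z$ of Lemma 3 are balanced. Their sample rank is therefore $\alpha n+o_p(n)$, so $K'=\operatorname{rank}T$ satisfies $K'/K\to1$. Express $\sqrt n(T^+)^{1/2}\tilde z$ in an orthonormal basis of the range of $T$. This vector is isotropic, generates the same projection as $\tilde z$, and satisfies Theorem 1(d). It is therefore regular, which is (b).

Assume (b). By Theorem 1 at sample size $N_n$, the projection of the regular vectors is $\alpha'I$ plus a diffuse matrix, and has rank $K-o_p(n)$. Its range lies in the column space of the truncated instruments, which has dimension at most $K$. By \eqref{rows}, it differs from $P^{(N_n)}$ by rank $o_p(n)$. This gives (c), and (c) with $N_n=n$ gives (a).
\end{proof}

\subsection{Proof of Theorem 3}

Let $\mathcal A$ be the algebra generated by $I$ and the matrices used in (iii). Its elements are symmetric. They are combinations of $I$ and $P$ in parts (a) and (b), and have the form $f(G)+cP$ in part (c). By Theorems 1 and 2,
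\begin{equation}\label{alg}
A=\tau(A)I+\text{a diffuse element of }\mathcal A\qquad\text{for every }A\in\mathcal A.
\end{equation}
The constant $\tau(A)$ is \emph{universal}, meaning that it does not depend on the laws $\mu_n$. The algebra is spanned by countably many monomials. Every subsequence thus has a further subsequence along which $|A-\tau(A)I|_4^4=o(n)$ for all $A$, almost surely. We condition on the designs and treat these matrices as deterministic.

Let $g,\tilde g$ be independent standard normal arrays of any dimension, and put $g^s=sg+\sqrt{1-s^2}\,\tilde g$. For Lipschitz $C^1$ functions $F,H$, we use the Gaussian Poincar\'e inequality and covariance identity:
\begin{gather}
\E|F-\E F|^r\le C\,\E|\nabla F|^r\qquad(r=2,4),\label{poin}\\
\Cov(F,H)=\int_0^1\E\langle\nabla F(g^s),\nabla H(g)\rangle\,ds.\label{cov}
\end{gather}

Call $D=\operatorname{diag}d(g)$ \emph{centred} if $d$ is $C^1$, its entries and the operator norm of its Jacobian are bounded by $C$, and $|\E d|^2=o(n)$. A \emph{word} is a product $M_0D_1M_1\cdots D_kM_k$, $k\ge0$, in which the $M_l$ are deterministic and diffuse and the $D_l$ are centred. The entries of the $D_l$ may be dependent.

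\begin{lemma}
Every word is diffuse.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. For each $l$, write the word as $W=U_lD_lV_l$, where $U_l,V_l$ are shorter words. The chain rule gives
\[
|\nabla W_{ij}|^2\le C\sum_l[(U_l\circ U_l)(V_l\circ V_l)]_{ij}.
\]
By \eqref{poin} and Schur's bound $\|V_l\circ V_l\|\le\|V_l\|^2$,
\[
\E|W-\E W|_4^4\le C\sum_l\E|(U_l\circ U_l)(V_l\circ V_l)|_2^2\le C\sum_l\E|U_l|_4^4=o(n).
\]
It remains to bound $\E W=M_0\E[D_1V_1]$. For $l\ge2$, write $V_1=\tilde U_lD_lV_l$, where $\tilde U_l$ is a shorter word. Let $J_l$ be the Jacobian of $d_l$, and put $\Gamma_l=J_1(g^s)J_l(g)'$. Applying \eqref{cov} to each entry gives
\[
\E[D_1V_1]=(\E D_1)(\E V_1)+\sum_{l\ge2}\int_0^1\E[(\Gamma_l\circ\tilde U_l)V_l]\,ds.
\]
The first term has Frobenius norm $o(\sqrt n)$. So do the others, by the induction hypothesis and the bound
\[
|\Gamma_l\circ\tilde U_l|_2\le|\Gamma_l|_4|\tilde U_l|_4\le Cn^{1/4}|\tilde U_l|_4.
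\]
By \eqref{norms}, $|\E W|_4^4=o(n)$.
\end{proof}

Say that a matrix $\Xi$ with rows $\Xi_i$ has \emph{row law} $Q$ if $n^{-1}\sum_id_2^2(\operatorname{law}\Xi_i,Q)\to0$. We define \emph{standard systems} recursively. A system $\Xi^0$ of depth zero is a standard normal matrix $g$ with $n$ rows and a fixed number of columns. Given $\Xi^{t-1}$ with row law $Q_{t-1}$, the system $\Xi^t$ appends finitely many columns $M\phi(\Xi^{t-1})$. Here $M\in\mathcal A$ is diffuse, and $\phi$ is a smooth function, applied row by row, such that
\begin{equation}\label{free}
\int\phi\,dQ_{t-1}=0,\qquad\int\partial_r\phi\,dQ_{t-1}=0\quad\text{for every column $r$ outside $g$}.
\end{equation}

\begin{lemma}
Every standard system has a universal row law, which is normal with mean zero. The empirical law of its rows converges to this law in $d_2$, in probability.
\end{lemma}

\begin{proof}
We use induction on the depth $t$, for all systems at once. Depth zero is immediate. Note that $\Xi^t$ is a $C$-Lipschitz function of $g$, and $|\E\Xi^t|_2^2=o(n)$ by \eqref{free}.

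Fix $s\in[0,1]$. The appended columns of $\Xi^{t-1}(g)$ and $\Xi^{t-1}(g^s)$ form a standard system of depth $t-1$ over $(g,\tilde g)$, because \eqref{free} involves only the marginal laws of the two halves. This system has a universal row law. A bounded $C^1$ function of its rows with bounded gradient therefore gives a diagonal matrix $cI+D$, with $c$ universal and $D$ centred. Call such a matrix a \emph{multiplier}.

By the chain rule and \eqref{free}, the Jacobian of an appended column with respect to a column of $g$ is a finite sum of terms $UD^*$, where $U$ is a word and $D^*$ a multiplier. By Lemma 4 it is diffuse. For two such Jacobians, $J(g^s)\tilde J(g)'$ is a sum of terms $UD^*\tilde U'$.

We claim that each such term is a universal multiple of $I$ plus a diffuse matrix. Write $D^*=cI+D$. Then $UD\tilde U'$ is a word. In $U\tilde U'$, the two middle factors multiply to $c'I+M$ by \eqref{alg}, and the part containing $M$ is a word. The remaining part has one of three forms:
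\begin{itemize}
\item a multiple of $I$, if $U$ and $\tilde U$ both have a single factor;
\item the product of a word and a bounded diagonal matrix, if exactly one does;
\item a term of the original form with shorter words, otherwise.
\end{itemize}
The claim follows from Lemma 4 by induction on the length.

Let $\Gamma_i(s)$ be the matrix of inner products between the gradients of the entries of $\Xi^t_i$ at $g^s$ and at $g$. It is bounded. Its entries are constants, or sums of $(i,i)$ entries of the Jacobians and products just considered. Hence there are universal matrices $\Lambda(s)$ such that
\[
\epsilon_i=\int_0^1\E\|\Gamma_i(s)-\Lambda(s)\|\,ds\qquad\text{satisfies}\qquad n^{-1}\sum_i\epsilon_i\to0.
\]
Put $\Lambda=\int_0^1\Lambda(s)\,ds$. By \eqref{cov}, $\|\Cov(\Xi_i^t)-\Lambda\|\le\epsilon_i$, so $\Lambda$ is a covariance matrix. Again by \eqref{cov}, the characteristic function $\varphi$ of $\theta'(\Xi_i^t-\E\Xi_i^t)$ satisfies
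\begin{equation}\label{ode}
|\varphi'(r)+r\,\theta'\Lambda\theta\,\varphi(r)|\le|r|\,|\theta|^2\epsilon_i.
\end{equation}
Integration gives $|\varphi(1)-e^{-\theta'\Lambda\theta/2}|\le|\theta|^2\epsilon_i$. The centred rows have bounded fourth moments by \eqref{poin}. Thus, outside a set of $o(n)$ indices, the law of $\Xi_i^t$ is uniformly close to $N(0,\Lambda)$ in $d_2$. The remaining indices contribute $o(n)$ to the sum of squared distances. So $N(0,\Lambda)$ is the row law.

Finally, row averages of bounded smooth functions have variance $O(1/n)$ by \eqref{poin}. The row law also makes the squared row norms uniformly integrable on average. This gives the convergence of the empirical law.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We use the following approximation principle. Suppose that, for each small $\delta>0$, the empirical row law of a matrix $W^\delta$ has a universal limit $Q^\delta$, and
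\[
\limsup_n\Pr(|W-W^\delta|_2>\delta\sqrt n)\le\delta.
\]
Then $d_2(Q^\delta,Q^{\delta'})\le\delta+\delta'$. By completeness, $W$ has the universal limit $\lim_{\delta\to0}Q^\delta$.

\emph{Part (a).} An input row can be written as an $L^2$ function of one standard normal variable. Approximate this function in $L^2$ by a smooth one, and mollify the functions in (i). Mollification preserves their Lipschitz constants and has uniformly small error. It therefore suffices to treat normal input and smooth functions.

We claim that every column then equals $h(\Xi)+o_p(\sqrt n)$, for a standard system $\Xi$ and a smooth $h$, both specified universally. Operation (i) preserves this form. So does (ii), since $\bar w\pto c=\int h\,dQ$ by Lemma 5, where $Q$ is the row law of $\Xi$. For (iii), write the appended columns of $\Xi$ as $\xi^r=M_r\phi_r(\Xi)$, and put $b_r=\int\partial_rh\,dQ$. The function $\phi=h-c-\sum_rb_r\xi^r$ satisfies \eqref{free}. For $A\in\mathcal A$,
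\[
A\{h(\Xi)-c\one\}=A\phi(\Xi)+\sum_rb_rAM_r\phi_r(\Xi).
\]
Split $A$ and $AM_r$ by \eqref{alg}. The scalar parts give smooth functions of $\Xi$, and the diffuse parts give columns of a standard system of the next depth. This proves the claim, and Lemma 5 gives the convergence.

For the converse, let $e$ be standard normal. Then $|P\bar e\one|=O_p(1)$, and $(Pe)_i\sim N(0,P_{ii})$ given $Z$. For normal instruments the limit is thus $N(0,\alpha)$. If it is the same for $Z$, then $\E e^{-r^2P_{11}/2}\to e^{-r^2\alpha/2}$ for all $r$. Hence $P_{11}\pto\alpha$.

\emph{Part (b).} The function $F=\sqrt n\,\bar w$ is $C$-Lipschitz in the input $g$. By the chain rule, each column of $\sqrt n\nabla F$ is obtained from $\one$ by finitely many additions and multiplications. The multiplications are by $P$, by $\one\one'/n$, or entrywise by a bounded Lipschitz function of the current columns. The first two are allowed operations because $P\one=\one$. The third becomes Lipschitz once the multiplied column is clipped at $\pm L$. By $d_2$ convergence, the clipping error is small for large $L$.

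Apply part (a) and the approximation principle to the input $(g,\tilde g)$. They show that the bounded variable $\langle\nabla F(g^s),\nabla F(g)\rangle$ converges in probability to a universal constant $\lambda(s)$. The argument of \eqref{ode} gives the normal limit, with $\sigma^2=\int_0^1\lambda(s)\,ds$.

\emph{Part (c).} Write $\vartheta=g_0/|g_0|$ with $g_0\sim N(0,I_K)$. Then $Z\Pi=\sqrt{\kappa_0/\alpha}\,Xg_0/\sqrt n+o_p(\sqrt n)$. Given $X$, the vector $Xg_0/\sqrt n$ has the law of $G^{1/2}e$ with $e\sim N(0,I_n)$. Choose $L$ beyond the support of $\nu_\alpha$, and put $f(\lambda)=\min(\lambda,L)^{1/2}$. Then
\[
n^{-1}\E|(G^{1/2}-f(G))e|^2\le K/n-n^{-1}\E\tr f(G)^2\to0.
\]
Up to $o_p(\sqrt n)$, we may therefore replace $Z\Pi$ by $\sqrt{\kappa_0/\alpha}\,f(G)(e-\bar e\one)$, with $e$ an additional input column. The proof of part (a) used only \eqref{alg}, so it applies.
\end{proof}

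\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary 1]
The residual vector minimizes $\sum_i\rho(r_i)$ over $v+\operatorname{range}P$. It is the fixed point of $r\mapsto r-P\rho'(r)/c_2$, which contracts this affine space by the factor $1-c_1/c_2$. Starting from $v$, the $t$th iterate is within $(1-c_1/c_2)^t|\rho'(v)|/c_1$ of it. If the instruments include a constant, each iterate is the output of a procedure.

In the symmetric case, centre $\rho'(r)$ before each projection. The modified iterates are odd functions of $v$, so the constant limits of the subtracted means are zero. The modification thus changes each iterate by $o_p(\sqrt n)$. In both cases, Theorem 3(a) and the approximation principle complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary 2]
By \eqref{rows}, replacing one row changes $P$ by at most 2 in trace norm, and hence changes $\Delta_n$ by at most $4/n$. McDiarmid's inequality gives the first claim.

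If the second claim failed, there would be $\delta_k\to0$, $n_k\to\infty$ and laws $\mu_{n_k}$ for which the displayed probability exceeds $\varepsilon$. The first claim would force $\E\Delta_{n_k}\to0$. These instruments would be balanced, contradicting Theorem 3(a).
\end{proof}

\begin{proof}[Proof of Corollary 3]
In both parts $|x|^2/K$ is uniformly integrable, so balance is equivalent to (S) and (N) by Theorem 1. In (a), $K\Pr(|\theta'x|>c\sqrt K)\to0$ uniformly in unit $\theta$, for every $c>0$. Conditioning on $x_1$ and using \eqref{long} gives (N). In (b), put $p_\varepsilon=K\Pr(|x_1'x_2|>\varepsilon K)$. Since $\E(x_1'x_2)^2=K$ and $|x_1'x_2|\le K$,
\[
\varepsilon^4p_\varepsilon\le K^{-3}\E(x_1'x_2)^4\le\varepsilon^2+p_\varepsilon.\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
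\item Anatolyev, S. and N. Gospodinov (2011). Specification testing in models with many instruments. \emph{Econometric Theory} 27.
\item Anatolyev, S. and P. Yaskov (2017). Asymptotics of diagonal elements of projection matrices under many instruments/regressors. \emph{Econometric Theory} 33.
\item Anderson, G. W. and B. Farrell (2014). Asymptotically liberating sequences of random unitary matrices. \emph{Advances in Mathematics} 255.
\item Angrist, J. D. and A. B. Krueger (1991). Does compulsory school attendance affect schooling and earnings? \emph{Quarterly Journal of Economics} 106.
\item Bai, Z. and W. Zhou (2008). Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica} 18.
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143.
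\item Donoho, D. and A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probability Theory and Related Fields} 166.
\item Dudeja, R., Y. M. Lu and S. Sen (2023). Universality of approximate message passing with semirandom matrices. \emph{Annals of Probability} 51.
\item El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields} 170.
\item El Karoui, N., D. Bean, P. J. Bickel, C. Lim and B. Yu (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences} 110.
\item Gorini, N., C. Jones, D. Kunisky and L. Pesenti (2026). Universality of first-order methods on random and deterministic matrices. Preprint.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
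\item Han, Q. and Y. Shen (2023). Universality of regularized regression estimators in high dimensions. \emph{Annals of Statistics} 51.
\item Huang, Z., C. Wang and J. Yao (2023a). A specification test for the strength of instrumental variables. arXiv preprint.
\item Huang, Z., C. Wang and J. Yao (2023b). The first-stage F test with many weak instruments. arXiv:2302.14423.
\item Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics} 204.
\item Ma, J. and L. Ping (2017). Orthogonal AMP. \emph{IEEE Access} 5.
\item Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} 1.
\item Montanari, A. and B. Saeed (2022). Universality of empirical risk minimization. \emph{Conference on Learning Theory}.
\item Nourdin, I. and G. Peccati (2009). Stein's method on Wiener chaos. \emph{Probability Theory and Related Fields} 145.
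\item Pajor, A. and L. Pastur (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. \emph{Studia Mathematica} 195.
\item van Hasselt, M. (2010). Many instruments asymptotic approximations under nonnormal error distributions. \emph{Econometric Theory} 26.
\item Wang, T., X. Zhong and Z. Fan (2024). Universality of approximate message passing algorithms and tensor networks. \emph{Annals of Applied Probability} 34.
\item Xia, J. and M. Xiong (2014). On a question of Babadi and Tarokh. \emph{IEEE Transactions on Information Theory} 60.
\item Yang, G. (2020). Tensor programs III: Neural matrix laws. arXiv preprint.
\item Yaskov, P. (2016). Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electronic Communications in Probability} 21.
\end{list}
\endgroup

\end{document}
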